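# Global Convergence and Minimax-Optimal Interpolation for Deep ReLU Implicit Networks near Criticality

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit network predicts with the limit of infinitely many weight-tied layers. Existing convergence theory for Gaussian-initialized ReLU implicit networks scales the recurrent matrix by a gain $\gamma<1/2$, so that each layer is a contraction. It leaves open whether a network that has fitted noisy labels can predict well, and whether infinite depth helps. We answer both questions. First, for every $\gamma<\sqrt2$ and at polynomial width, the forward pass converges throughout training and gradient descent reaches zero loss at a linear rate. Second, for $n$ noisy samples on a sphere of fixed dimension $d\ge2$, the resulting interpolating network is consistent if and only if
$$n^{-3/2}\ll 1-\gamma^2/2\ll n^{-1/d}.$$
For a suitable gain in this window, it attains the minimax rate $n^{-2\beta/(2\beta+d)}$ for targets of Sobolev smoothness $\beta\le d-2/3$. No regularization, early stopping or modified activation is used. In contrast, ReLU networks of any fixed depth are known to be inconsistent when they interpolate in the same kernel regime.

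## 1 Introduction

**1) Background and Motivation:** Implicit networks (Bai et al., 2019; El Ghaoui et al., 2021) replace a stack of layers by the equilibrium of one layer. Gao et al. (2022) proved that gradient descent drives the square loss of an over-parameterized ReLU implicit network to zero, and that the equilibrium survives training. They closed by pointing to two further problems: other scalings of the weights, and the test error of the fitted network. Later work removed their skip connection (Ling et al., 2023) and identified the tangent kernel (Feng & Kolter, 2023). At finite width, all these analyses keep the operator norm of the recurrent matrix below one. Such a network forgets its early layers at a fixed geometric rate, so it makes little use of its depth.

For networks of fixed depth, the known results on test error are negative. Their ReLU tangent kernels all generate essentially the same function space (Bietti & Bach, 2021; Chen & Xu, 2021). In fixed dimension, interpolating noisy labels with these kernels is inconsistent: the excess risk does not tend to zero (Haas et al., 2023).

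This paper shows that the two problems are linked. Moving the scaling toward its critical value changes the shape of the kernel, and interpolation then becomes statistically optimal. To our knowledge, this is the first proof that a Gaussian-initialized ReLU network, trained by gradient descent to zero loss on noisy data, attains minimax rates in fixed dimension.

**2) Preliminaries of Implicit Deep Learning:** Inputs lie on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, with $d\ge2$. We append a bias coordinate and write $\bar x=(x,1)/\sqrt2$. For a gain $\gamma\in(0,\sqrt2)$, define the *gap*
$$\varepsilon=1-\gamma^2/2\in(0,1).$$
With $\sigma(a)=\max\{a,0\}$, the layers are
$$h^\ell=\frac{\gamma}{\sqrt m}Az^{\ell-1}+\sqrt\varepsilon\,W\bar x,\qquad z^\ell=\sigma(h^\ell),\qquad z^0=h^0=0,\tag{1}$$
where $A\in\mathbb R^{m\times m}$ and $W\in\mathbb R^{m\times(d+2)}$. We call the network *well-posed* if $z^*=\lim_\ell z^\ell$ exists for every input. Its prediction is
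$$f_\theta(x)=\frac{\tau}{\sqrt m}u^Tz^*,\qquad \tau^2=\frac{2\varepsilon}{1+\varepsilon},\qquad\theta=(A,W,u).\tag{2}$$
This is the transition of Gao et al. (2022) with an affine feature map and no skip connection, as in Ling et al. (2023). Since $\sigma$ is homogeneous, the factors $\sqrt\varepsilon$ and $\tau$ amount to one output scale, chosen so that the tangent kernel has unit diagonal. All parameters are trained by gradient descent with step size $\eta$ on $\frac12\sum_{i=1}^n(f_\theta(x_i)-y_i)^2$.

**3) Main Results:** The analysis rests on three observations. First, a ReLU mask removes half the energy of a Gaussian vector, even when the two are correlated. Long products of layer Jacobians therefore contract whenever $\gamma^2/2<1$, although a single layer need not. Second, near criticality the tangent kernel consists of a spike of radius $\varepsilon$ and a tail of size $(\varepsilon/r)^{2/3}$ at distance $r$. Third, the spike and the tail do different jobs. The spike absorbs label noise if it is narrower than the sample spacing $n^{-1/d}$. The tail learns the signal if its total weight $n\varepsilon^{2/3}$ is large.

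Our contributions are the following.

(i) For every $\gamma<\sqrt2$, a network of polynomial width stays well-posed during training, and gradient descent converges linearly to zero loss (Theorem 3.1).

(ii) The trained network is consistent exactly when $n\varepsilon^{2/3}\to\infty$ and $n\varepsilon^d\to0$. In particular, every fixed gain fails, including the whole contractive range (Theorem 4.1(i)).

(iii) With $\varepsilon=n^{-(3\beta+1)/(2\beta+d)}$, the trained network attains the minimax rate, without logarithmic factors, for every smoothness $0<\beta\le d-2/3$ (Theorem 4.1(ii)).

**Notation:** $\|\cdot\|$ is the Euclidean, operator or $L^2$ norm, and $\|\theta\|$ is the Euclidean norm of all entries. On $\mathbb R^m$ we set $\langle a,b\rangle_m=a^Tb/m$ and $\|a\|_m=\|a\|/\sqrt m$. We write $B=\gamma A/\sqrt m$. Positive constants $C,c$ may change between occurrences, and $\asymp$ denotes equality up to such constants. They are absolute in Section 2 and Theorem 3.1. Elsewhere they may depend on $d$ and on the density bounds of Assumption 3, but never on $n$, $m$ or $\varepsilon$.

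## 2 Well-Posedness and Gradient Computation beyond Contraction

**Assumption 1 (Random Initialization).** The entries of $\theta_0$ are independent $\mathcal N(0,1)$ variables, independent of the data.

**Remark 2.1.** The norm $\|B\|$ is close to $2\gamma$, so the usual contraction argument needs $\gamma<1/2$. At $\gamma=\sqrt2$ the infinite-width variance recursion $q\mapsto\gamma^2q/2+\text{const}$ loses its fixed point. We cover the full range below that value.

Let $\mathcal B(\zeta)=\{\theta:\|\theta-\theta_0\|\le\zeta\sqrt m\}$.

### 2.1 Forward propagation

The first lemma gives well-posedness on a large ball of parameters. It is proved in Appendix A.2.

**Lemma 2.1.** Let $\zeta\le c\varepsilon^{24}$ and $m\ge C\zeta^{-C}(d+\log(1/\delta))$. With probability at least $1-\delta$ over the initial $(A,W)$, the following hold for all $x\in\mathbb S^d$ and $\theta\in\mathcal B(\zeta)$. The iteration (1) converges geometrically to a limit $(h^*,z^*)$ with $\|z^*\|_m\le3$, and $I-DB$ is invertible for $D=\operatorname{diag}(1\{h^*>0\})$.

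We write $f_0=f_{\theta_0}$ when the initial network is well-posed with $\sup_x\|z^*\|_m\le3$, and set $f_0=0$ otherwise. Given $(A,W)$, each $f_0(x)$ is a centered Gaussian of variance at most $18\varepsilon$.

### 2.2 Backward gradient computing

Implicit differentiation, with the convention $\sigma'(0)=0$, gives the gradient used in training:
$$\nabla f_\theta(x)=\tau\Big(\frac{\gamma\,g z^{*T}}{m},\ \frac{\sqrt\varepsilon\,g\bar x^T}{\sqrt m},\ \frac{z^*}{\sqrt m}\Big),\qquad g=D(I-B^TD)^{-1}u.\tag{3}$$
Recall the arc-cosine functions (Cho & Saul, 2009)
$$\kappa_0(\cos\vartheta)=1-\frac\vartheta\pi,\qquad\kappa_1(\cos\vartheta)=\frac{\sin\vartheta+(\pi-\vartheta)\cos\vartheta}{\pi}.$$
Standard Gaussians $Z,Z'$ with correlation $\rho$ satisfy $\mathbb P(Z>0,Z'>0)=\kappa_0(\rho)/2$ and $\mathbb E\sigma(Z)\sigma(Z')=\kappa_1(\rho)/2$. Also $\kappa_1'=\kappa_0\in[0,1]$.

For two inputs put $t=\bar x\cdot\bar x'=1-\|x-x'\|^2/4\in[0,1]$. Define $\rho\in[0,1]$ and the kernel $K$ by
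$$\rho=(1-\varepsilon)\kappa_1(\rho)+\varepsilon t,\qquad K(x,x')=\frac{\varepsilon}{1+\varepsilon}\Big[\kappa_1(\rho)+\frac{\rho\,\kappa_0(\rho)}{1-(1-\varepsilon)\kappa_0(\rho)}\Big].\tag{4}$$
The first equation has a unique solution by contraction, and $K(x,x)=1$. The next lemma, proved in Appendix A.3, shows that $K$ governs the finite network.

**Lemma 2.2.** Let $\xi\in(0,1)$, $\zeta=c(\varepsilon\xi)^C$ and $m\ge C\zeta^{-C}(d+\log(1/\delta))$. With probability at least $1-\delta$, the conclusions of Lemma 2.1 hold, and there is a map $\psi$ such that for all $x,x'\in\mathbb S^d$ and $\theta,\theta'\in\mathcal B(\zeta)$:

(i) $\|\nabla f_\theta(x)-\psi(x)\|\le\xi$;

(ii) $|f_{\theta'}(x)-f_\theta(x)-\psi(x)\cdot(\theta'-\theta)|\le\xi\|\theta'-\theta\|$;

(iii) $|\psi(x)\cdot\psi(x')-K(x,x')|\le\xi$.

## 3 Global Convergence of the Gradient Descent Method

### 3.1 The kernel and its Gram matrix

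We need estimates on $K$ that are uniform as $\varepsilon\to0$. Let $\mu_k$ be its eigenvalue on spherical harmonics of degree $k$, with respect to the uniform probability measure.

**Lemma 3.1 (Shape of the Kernel).** We have $K=\sum_{j\ge0}\alpha_jt^j$ with $\alpha_j\ge0$. With $r=\|x-x'\|$,
$$K(x,x')\asymp\min\{1,(\varepsilon/r)^{2/3}\},\qquad1-K(x,x')\asymp\min\{1,r/\varepsilon\}.\tag{5}$$
With $\bar k=1+k$,
$$\mu_k\ge c\,\bar k^{-d}\min\{(\varepsilon\bar k)^{2/3},(\varepsilon\bar k)^{-1}\}.\tag{6}$$

**Assumption 2 (Training Data).** The inputs $x_1,\dots,x_n\in\mathbb S^d$ are distinct, and $|y_i|\le1$.

Let $\mathbf K=(K(x_i,x_j))_{ij}$ and $\lambda_0=\lambda_{\min}(\mathbf K)$. Put $r_i=\min_{j\ne i}\|x_i-x_j\|$ and $w_i=\max\{1,\varepsilon/r_i\}$.

**Lemma 3.2.** For distinct inputs, $\mathbf K\succeq c\operatorname{diag}(1/w_i)$ and $(\mathbf K^{-1})_{ii}\ge cw_i$. In particular, $\lambda_0\ge c\min\{1,\min_ir_i\}>0$.

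These lemmas are proved in Appendices A.4 and A.5.

### 3.2 Discrete time analysis

For a vector $v\in\mathbb R^n$, let $(\mathcal Iv)(x)=\sum_iK(x,x_i)(\mathbf K^{-1}v)_i$ be its kernel interpolant. For a function $f$, let $\mathcal If$ interpolate its values at the training inputs. Define
$$\tilde f=\mathcal Iy+f_0-\mathcal If_0.\tag{7}$$

**Theorem 3.1 (Convergence Rate of Gradient Descent).** Suppose Assumptions 1 and 2 hold. Let $\gamma\in(0,\sqrt2)$, $\xi,\delta\in(0,1/2]$, $0<\eta\le1/n$, and
$$m\ge\Big(\frac{nd\log(2/\delta)}{\varepsilon\lambda_0\xi}\Big)^C.$$
With probability at least $1-\delta$:

(i) the network is well-posed at every step $s\ge0$;

(ii) the training predictions satisfy $\|\hat y(s)-y\|\le(1-\eta\lambda_0/2)^s\|\hat y(0)-y\|$;

(iii) the parameters converge to those of a well-posed interpolating network $\hat f$, and $\sup_x|\hat f(x)-\tilde f(x)|\le\xi$.

The proof is in Appendix A.6.

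## 4 Generalization of the Trained Network

**Assumption 3 (Sampling).** The pairs $(x_i,y_i)$ are i.i.d. with $|y_i|\le1$. The law $P$ of the inputs has a density, with respect to the uniform measure, that is bounded above and below by positive constants.

Let $f^*(x)=\mathbb E[y\mid x]$, and let $\mathcal R(f)=\|f-f^*\|_{L^2(P)}^2$ be the excess risk. Expand $f^*=\sum_kf_k^*$ in spherical harmonics and set $\|f^*\|_{H^\beta}^2=\sum_k\bar k^{2\beta}\|f_k^*\|^2$.

The next lemma shows that the interpolant behaves like a smoother whose bandwidth $b$ is set by the gain.

**Lemma 4.1 (Bias and Variance).** Let $n^{-3/2}\le\varepsilon\le n^{-1/d}$, and put $b=(n\varepsilon^{2/3})^{-1/(d-2/3)}\in[\varepsilon,1]$. Under Assumptions 1 and 3,
$$\mathbb E\,\mathcal R(\tilde f)\le\frac{C}{nb^d}+C\sum_k\min\{1,b\bar k\}^{2d-4/3}\|f_k^*\|^2.\tag{8}$$
Here $1/(nb^d)=(n\varepsilon^d)^{2/(3d-2)}$.

Both ends of this range are real obstructions.

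**Lemma 4.2.** Under Assumptions 1 and 3, $\mathcal R(\tilde f)$ does not tend to zero in probability in either of the following cases, along any sequence $n\to\infty$:

(i) $n\varepsilon^d$ is bounded below by a positive constant, and so is $\operatorname{Var}(y\mid x)$;

(ii) $n\varepsilon^{2/3}$ is bounded above, $P$ is uniform, and $y=f^*(x)$ for a suitable fixed spherical harmonic $f^*$.

The proofs are in Appendices A.7 and A.8. We can now state the main result.

**Theorem 4.1 (Benign Overfitting near Criticality).** There is an absolute constant $C_*$ with the following property. Fix $d\ge2$ and suppose Assumptions 1 and 3 hold. Train the network (1)–(2) with gap $\varepsilon_n$, width $m\ge(n/\varepsilon_n)^{C_*}$ and step size $0<\eta\le1/n$. With probability tending to one, gradient descent converges to a well-posed network $\hat f_n$ that fits all $n$ labels exactly. Moreover:

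(i) $\mathcal R(\hat f_n)\to0$ in probability for every distribution satisfying Assumption 3 if and only if
$$n\varepsilon_n^{2/3}\to\infty\qquad\text{and}\qquad n\varepsilon_n^d\to0.$$

(ii) Let $f^*\in H^\beta$ with $0<\beta\le d-2/3$, and take $\varepsilon_n=n^{-(3\beta+1)/(2\beta+d)}$. For every $\delta\in(0,1)$ and all large $n$, with probability at least $1-\delta$,
$$\mathcal R(\hat f_n)\le\frac C\delta\big(1+\|f^*\|_{H^\beta}^2\big)\,n^{-2\beta/(2\beta+d)}.$$

*Proof.* With probability $1-O(n^{-2})$ all inputs are at least $n^{-2}$ apart, and then $\lambda_0\ge cn^{-2}$ by Lemma 3.2. Apply Theorem 3.1 conditionally on the data with $\xi=\delta=1/n$. Its width condition holds for large $n$. Hence, with probability $1-O(1/n)$, the network $\hat f_n$ exists, interpolates, and satisfies
$$|\mathcal R(\hat f_n)^{1/2}-\mathcal R(\tilde f)^{1/2}|\le1/n.$$

Under the two conditions in (i), we have $b\to0$ and $nb^d\to\infty$. The right side of (8) then tends to zero by dominated convergence. If either condition fails, Lemma 4.2 applies along a subsequence.

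In (ii), $b=n^{-1/(2\beta+d)}$, and the sum in (8) is at most $b^{2\beta}\|f^*\|_{H^\beta}^2$. Markov's inequality completes the proof. ∎

The exponent in (ii) is the minimax exponent of nonparametric regression (Stone, 1982). Inside the window the required width is a power of $n$ whose exponent does not depend on $d$. With $\eta=1/n$, the predictor comes within $1/n$ of its limit in $O(n^3\log n)$ steps.

## 5 Related Works

Kawaguchi (2021) proved global convergence for linear implicit models, and Gao et al. (2022) did so for ReLU. Gao & Gao (2022a) reduced the width. Gao & Gao (2022b) trained only the implicit layer and gave a generalization bound. Ling et al. (2023) and Truong (2023) treated the model without a skip connection. These nonlinear results assume contraction. Feng & Kolter (2023) derived the equilibrium tangent kernel, of which (4) is a version. They proved that the width and depth limits commute in the contractive range and left larger gains open. Agarwala & Schoenholz (2022) predicted the stability threshold under a freeness hypothesis. Ling et al. (2024) showed that contractive implicit networks have nearly the same kernel matrices as shallow networks on high-dimensional Gaussian mixtures.

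Our finite-width proof uses Gaussian conditioning (Bolthausen, 2014). Its Gram–Schmidt form, and the device of splitting coordinates into blocks to bound a Jacobian product, come from Allen-Zhu et al. (2019), whose width grows with the number of layers. The passage from a stable kernel to gradient descent is standard (Jacot et al., 2018; Arora et al., 2019). The exponent $2/3$ comes from the $3/2$-power singularity of $\kappa_1$, familiar from work on the edge of chaos (Hayou et al., 2019).

Bartlett et al. (2020) explained benign overfitting through many directions of small variance, and Belkin et al. (2019) built optimal interpolating smoothers from singular kernels. Rakhlin & Zhai (2019) and Buchholz (2022) proved that Laplace and Sobolev kernel interpolation is inconsistent in fixed dimension. Our use of bumps at the nearest-neighbor scale follows theirs. The closest statistical work is Haas et al. (2023). They proved inconsistency for fixed-depth ReLU tangent kernels and obtained near-optimal rates with designed "spiky-smooth" kernels, which they realize by adding a high-frequency oscillation to the activation. Radhakrishnan et al. (2023) obtained consistent classifiers at infinite width and depth with specially chosen activations. In our setting the spike is produced by the ordinary ReLU equilibrium, and the theorem concerns trained networks of finite width.

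## 6 Conclusion and Future Work

Gradient descent trains wide ReLU implicit networks at every subcritical gain. The distance to criticality then acts as a regularization parameter, although the training error is always zero. It determines exactly when the network is consistent, and a suitable choice gives the minimax rate.

Several limits remain. The analysis is in the kernel regime, and the exponent $C_*$ is large and has not been optimized. The optimal gain depends on the smoothness of the target. We study the equilibrium reached from $z^0=0$ and do not claim that no other exists. Finally, the comparison is with fixed depth; we have not determined whether untied networks whose depth grows with $n$ behave similarly.

## A Appendix

In A.1–A.3, the unprimed symbols $A,W,u,B$ refer to the initialization.

### A.1 Two Gaussian tools

**Lemma A.1.** Let $G_0$ be a standard Gaussian matrix with $m$ rows, independent of $A$. Let $q_1,\dots,q_J\in\mathbb R^m$, $J\le m$, be *queries*: each $q_j$ is a measurable function of $G_0,Aq_1,\dots,Aq_{j-1}$. There is an $m\times J$ matrix $E$ with orthonormal columns, whose range contains the queries, such that $G=[G_0,AE]$ is standard Gaussian.

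*Proof.* Choose the columns $E_j$ by Gram–Schmidt, taking any measurable new direction when $q_j$ lies in the span of the earlier columns. By induction, conditionally on $G_0,AE_1,\dots,AE_{j-1}$, the restriction of $A$ to the orthogonal complement of $E_1,\dots,E_{j-1}$ is standard Gaussian. The column $E_j$ is determined by this history, so $AE_j$ is standard Gaussian and independent of it. ∎

For $q$ in the span of the queries, we thus have
$$G_0w+Bq=Ga,\qquad a=(w,\gamma E^Tq/\sqrt m),\qquad a\cdot a'=w\cdot w'+\gamma^2\langle q,q'\rangle_m.\tag{9}$$

**Lemma A.2.** Let $G\in\mathbb R^{m\times p}$ be standard Gaussian with rows $G_i$. Let $\nu\in(0,1)$ and $m\ge Cp\nu^{-8}$. With probability at least $1-4e^{-c\nu^8m}$, the matrix $G$ is *$\nu$-regular*: $\|G\|\le2\sqrt m$, and for all $a,a',v,v'\in\mathbb R^p$:

(R1) For $\chi(Z)=1\{Z\cdot a>0,Z\cdot a'>0\}(Z\cdot v)(Z\cdot v')$, the average $\frac1m\sum_i\chi(G_i)$ is within $\nu\|v\|\|v'\|$ of the Gaussian mean of $\chi$.

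(R2) $\sum_{i\in S}(G_i\cdot v)^2\le\nu m\|v\|^2$ whenever $|S|\le c\nu^4m$.

(R3) $\#\{i:|G_i\cdot a|\le s\|a\|\}\le(s+\nu)m$ for $s>0$ and $a\ne0$.

*Proof.* Put $\nu_0=c\nu^4$. Intersections of four affine half-spaces have VC dimension $O(p)$. By the uniform law of large numbers, bounded differences and Gaussian covariance concentration (Vershynin, 2018, Theorems 8.3.23 and 4.6.1), the following hold with the stated probability. The empirical and Gaussian measures of all such sets differ by at most $\nu_0$, and $\|G^TG/m-I\|\le\nu_0$. This gives (R3) and the norm bound.

Let $v,v'$ be unit vectors, and let $[\cdot]$ denote truncation to $[-T,T]$ with $T=\nu_0^{-1/4}$. Since
$$[s]=\int_0^T(1\{s>s'\}-1\{-s>s'\})\,ds',$$
(R1) holds with error $4T^2\nu_0$ after truncating both linear factors. The same is true without the indicator. Hence the empirical mean of $(G_i\cdot v)^2-[G_i\cdot v]^2$ is at most
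$$\nu_0+4T^2\nu_0+3T^{-2}\le8\sqrt{\nu_0}.$$
As $(s-[s])^2\le s^2-[s]^2$, Cauchy–Schwarz shows that removing the truncation costs at most $C\nu_0^{1/4}$. This proves (R1). Finally, the sum in (R2) is at most $(T^2\nu_0+8\sqrt{\nu_0})m$. ∎

### A.2 Proof of Lemma 2.1

We say that an event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-c\zeta^Cm)$ whenever $m\ge Cd\zeta^{-C}$. Take a $\zeta$-net of $\mathbb S^d$ with at most $(3/\zeta)^{d+1}$ points. The width condition allows a union bound over all net points and all pairs of them. Fix a net point $x_0$, and let $h^\ell,z^\ell$ be its forward pass at initialization.

**Step 1: an approximate equilibrium.** Set $L=\lceil2\varepsilon^{-1}\log(1/\zeta)\rceil$ and $\nu=\varepsilon\zeta^2$. Apply Lemma A.1 with $G_0=W$ and queries $z^1,\dots,z^L$. Then $h^\ell=Ga_\ell$ for $\ell\le L+1$, where $a_0=0$, and $G$ is $\nu$-regular w.o.p. By (9) and (R1),
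$$\big|\|a_{\ell+1}\|^2-\varepsilon-(1-\varepsilon)\|a_\ell\|^2\big|\le2\nu\|a_\ell\|^2.$$
For $1\le\ell\le L$, this and (9) give $\varepsilon\le\|a_\ell\|^2\le2$ and $\|z^\ell\|_m\le2$.

For real $s,s'$ we have $(\sigma(s)-\sigma(s'))^2+(\sigma(-s)-\sigma(-s'))^2\le(s-s')^2$. Gaussian symmetry and (R1) therefore give
$$\|a_{\ell+1}-a_\ell\|^2=\gamma^2\|z^\ell-z^{\ell-1}\|_m^2\le(1-\varepsilon)\|a_\ell-a_{\ell-1}\|^2+16\nu.$$
Solving the two recursions, and using $(1-\varepsilon)^L\le\zeta^2$, we obtain
$$\big|\|a_L\|^2-1\big|\le5\zeta^2,\qquad\|a_{L+1}-a_L\|^2\le17\zeta^2,\qquad\|h^{L+1}-h^L\|_m\le9\zeta.\tag{10}$$
Define the reference trajectory $\bar h^\ell=h^{\min(\ell,L)}$ and its masks $\bar D_\ell=\operatorname{diag}(1\{\bar h^\ell>0\})$.

**Step 2: products of Jacobians.** Set $\Gamma=C\varepsilon^{-4}$, $k_0=\lceil C\varepsilon^{-2}\rceil$ and $\omega_0=c\varepsilon^{11}$, choosing the constants in this order. Call a diagonal matrix $D_\ell$ with entries in $[0,1]$ *admissible* if it differs from $\bar D_\ell$ in at most $\omega_0m$ entries. We claim that w.o.p.
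$$\|D_{\ell+j}B'\cdots D_{\ell+1}B'\|\le2\Gamma\,2^{-\lfloor j/k_0\rfloor}\tag{11}$$
for all $\ell,j\ge0$, all admissible matrices, and all $B'$ with $\|B'-B\|\le\omega_0$.

First take $B'=B$ and $j\le k_0$. We may assume $\ell\le L$. The norm is convex in each diagonal entry, so we may also assume that $D_{\ell+i}$ is obtained from $\bar D_{\ell+i}$ by flipping the entries in a set $S_i$ with $|S_i|\le\omega_0m$.

Fix $\ell$, these sets and a vector $q_0$, and put $q_i=D_{\ell+i}Bq_{i-1}$. Apply Lemma A.1 to the queries $z^1,\dots,z^L,q_0,\dots,q_{k_0-1}$. The resulting matrix $G$ is $(\varepsilon/8)$-regular except with probability $4e^{-c_1\varepsilon^8m}$, for an absolute $c_1>0$. By (9), $Bq_{i-1}=Gv$ with $\|v\|^2=\gamma^2\|q_{i-1}\|_m^2$. For standard Gaussian $Z$, symmetry gives
$$\mathbb E\big[1\{Z\cdot a>0\}(Z\cdot v)^2\big]=\|v\|^2/2$$
for every $v$ and every $a\ne0$. Thus (R1) and (R2) imply
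$$\|q_i\|_m^2\le(1/2+\varepsilon/4)\gamma^2\|q_{i-1}\|_m^2\le(1-\varepsilon/2)\|q_{i-1}\|_m^2.$$

Split the coordinates into $J_0=\lceil C\varepsilon^{-8}\rceil$ blocks of size at most $2m/J_0$. Let $q_0$ range over a $1/2$-net of the unit sphere of each block. The number of choices of $\ell$, $q_0$ and $S_1,\dots,S_{k_0}$ is at most
$$(L+1)J_0\,5^{2m/J_0}(e/\omega_0)^{k_0\omega_0m}\le e^{c_1\varepsilon^8m/2}.$$
After a union bound, each product of length $j\le k_0$ has norm at most $2(1-\varepsilon/2)^{j/2}$ on each block. Its full norm is at most $2\sqrt{J_0}(1-\varepsilon/2)^{j/2}\le\Gamma(1-\varepsilon/2)^{j/2}$. For $j=k_0$ this is at most $1/4$.

Expanding in $B'-B$ changes such a product by at most $\Gamma((1+\Gamma\omega_0)^{k_0}-1)\le1/4$. Cutting a longer product into pieces of length $k_0$ proves (11).

The bounds in (11) sum over $j$ to $\Lambda:=4k_0\Gamma\le C\varepsilon^{-6}$. Also $\|B\|\le4$ w.o.p. If $D'$ is admissible for layer $L$, the Neumann series gives
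$$\|(I-D'B')^{-1}\|\le\Lambda.\tag{12}$$

**Step 3: the perturbed forward pass.** Put $\Delta=96\Lambda\zeta$ and $\omega=3\Delta^{2/3}/\sqrt\varepsilon$. Since $\zeta\le c\varepsilon^{24}$, we have $\Delta\le1$ and $2\zeta,2\omega\le\omega_0$.

Suppose $\|h-\bar h^\ell\|_m\le\Delta$ with $\ell\ge1$. Where the two masks disagree, either $|\bar h_i^\ell|\le\Delta^{2/3}$ or $|h_i-\bar h_i^\ell|>\Delta^{2/3}$. By (R3) for the matrix of Step 1, and by Markov's inequality,
$$\text{the masks of }h\text{ and }\bar h^\ell\text{ differ in at most }\omega m\text{ entries}.\tag{13}$$
For any $h,h'$, write $\sigma(h)-\sigma(h')=D(h-h')$. This *secant matrix* $D$ is diagonal with entries in $[0,1]$, and we choose it to agree with both masks wherever they agree.

Let $\theta'\in\mathcal B(\zeta)$ and $\|x-x_0\|\le\zeta$, and denote the corresponding forward pass by $\tilde h^\ell,\tilde z^\ell$. Then $\|B'-B\|\le2\zeta$ and $\|W'\bar x-W\bar x_0\|_m\le3\zeta$. By (10), the differences $\delta^\ell=\tilde h^\ell-\bar h^\ell$ satisfy
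$$\delta^{\ell+1}=B'D_\ell\delta^\ell+e_\ell,\qquad\delta^0=0,\qquad\|e_\ell\|_m\le16\zeta,$$
where $D_\ell$ is the secant matrix of $\tilde h^\ell$ and $\bar h^\ell$.

Assume $\|\delta^i\|_m\le\Delta$ for $i\le\ell$. Then $D_1,\dots,D_\ell$ are admissible by (13). Unrolling the recursion and using (11) gives $\|\delta^{\ell+1}\|_m\le(1+5\Lambda)16\zeta\le\Delta$. So the bound holds for every $\ell$.

For $\ell\ge L$, the secant matrix $D'_\ell$ of $\tilde h^{\ell+1}$ and $\tilde h^\ell$ differs from $\bar D_L$ in at most $2\omega m$ entries, and
$$\tilde z^{\ell+1}-\tilde z^\ell=D'_\ell B'(\tilde z^\ell-\tilde z^{\ell-1}).$$
By (11), the iteration converges geometrically. Its limit satisfies $\|h^*-h^L\|_m\le\Delta$, so $\|z^*\|_m\le3$. Invertibility follows from (12) and (13). ∎

### A.3 Proof of Lemma 2.2

We keep the notation and events of A.2. Write $X\approx Y$ if the difference is at most $C\varepsilon^{-C}\zeta^c$, measured in $\|\cdot\|_m$ for vectors in $\mathbb R^m$. It suffices to prove each assertion with this error, because $\zeta=c(\varepsilon\xi)^C$ then makes it at most $\xi$.

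For a net point $x_0$, put $z=z^L$, $D=\bar D_L$, $\tilde u=(I-B^TD)^{-1}u$ and $g=D\tilde u$. For every $x$ whose nearest net point is $x_0$, define $\psi(x)$ by the expression (3) evaluated at $g$, $z$ and $\bar x_0$.

**Parts (i) and (ii).** Given $(A,W)$, the vector $\tilde u$ is centered Gaussian with covariance at most $\Lambda^2I$. Its restriction to a fixed set $S$ satisfies
$$\mathbb P\big(\|\tilde u_S\|>\Lambda(\sqrt{|S|}+s)\big)\le e^{-s^2/2}.$$
There are at most $e^{C\sqrt\omega m}$ sets with $|S|\le2\omega m$. So w.o.p. $\|\tilde u_S\|_m\le C\Lambda\omega^{1/4}\approx0$ for all of them, and also $\|u\|_m\le2$.

Let $\theta'\in\mathcal B(\zeta)$. Let $D'$ be diagonal with entries in $[0,1]$, differing from $D$ in at most $2\omega m$ entries. Put $\tilde u'=(I-B'^TD')^{-1}u'$ and $g'=D'\tilde u'$. By (12),
$$\tilde u'-\tilde u=(I-B'^TD')^{-1}\big[u'-u+(B'^TD'-B^TD)\tilde u\big]\approx0,$$
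and hence $g'\approx g$. Every equilibrium considered in Step 3 of A.2 satisfies $z^*\approx z$. Taking $D'$ to be its mask proves (i).

For (ii), let $z',z''$ be the equilibria of $\theta',\theta''\in\mathcal B(\zeta)$ at the same input $x$. Take $D'$ to be the secant matrix of their preactivations. Subtracting the equilibrium equations gives
$$z''-z'=(I-D'B')^{-1}D'\big[(B''-B')z''+\sqrt\varepsilon(W''-W')\bar x\big].$$
So $f_{\theta''}(x)-f_{\theta'}(x)$ is exactly the inner product of $\theta''-\theta'$ with the expression (3) evaluated at $g'$, $z''$ and $\bar x$. This proves (ii).

**Part (iii).** From now on a prime marks quantities belonging to a second net point. Let $R=(I-DB)^{-1}D$, so that $g=R^Tu$. The matrices $RR'^T$ and $R^TR'$ have the same trace, have norm at most $\Lambda^2$, and are independent of $u$. The Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) gives w.o.p.
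$$\langle g,g'\rangle_m\approx\operatorname{tr}(RR'^T)/m\approx\langle Ru,R'u\rangle_m=:H.$$

The quantity $H$ involves only forward multiplications by $B$. Put $q_0=0$ and $q_{j+1}=D(Bq_j+u)$. For $J=\lceil k_0\log_2(1/\zeta)\rceil$, (11) gives $q_J\approx q_{J+1}\approx Ru$. Apply Lemma A.1 with $G_0=[W,u]$, querying both forward passes and then all $q_j,q'_j$ with $j\le J$. W.o.p. the resulting $G$ is $\varepsilon\zeta^2$-regular, and (10) holds for its coefficient vectors.

Let $\rho_L$ be the cosine of the angle between $a_L$ and $a'_L$. By (R1), (9) and (10),
$$\langle z,z'\rangle_m\approx\kappa_1(\rho_L)/2,\qquad\rho_L\approx a_{L+1}\cdot a'_{L+1}=\varepsilon t+\gamma^2\langle z,z'\rangle_m.$$
The map $\rho\mapsto\rho-(1-\varepsilon)\kappa_1(\rho)$ has slope at least $\varepsilon$. Hence $\rho_L\approx\rho$, with $\rho$ as in (4).

Write $Bq_J+u=Gv$, and similarly for $v'$. Then $v\cdot v'=1+\gamma^2\langle q_J,q'_J\rangle_m$. Let $\Pi$ be the projection onto the span of $z^{L-1}$ and $z'^{L-1}$. By (9), the projection of $v$ onto the span of $a_L,a'_L$ has norm at most $\gamma\|\Pi q_J\|_m$. Given $(A,W)$, the vector $\Pi q_J$ is centered Gaussian of dimension at most two, with covariance at most $\Lambda^2I$. Thus $\Pi q_J\approx0$ w.o.p., and likewise $\Pi q'_J\approx0$.

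The Gaussian components orthogonal to $a_L,a'_L$ are independent of the two indicators in (R1). Therefore
$$H\approx\langle q_{J+1},q'_{J+1}\rangle_m\approx\tfrac12\kappa_0(\rho_L)\,v\cdot v'\approx\tfrac12\kappa_0(\rho)(1+\gamma^2H),$$
where we used that $\kappa_0$ is $\frac12$-Hölder. Since $1-(1-\varepsilon)\kappa_0\ge\varepsilon$, we may solve for $H$:
$$H\approx\frac{\kappa_0(\rho)/2}{1-(1-\varepsilon)\kappa_0(\rho)}.$$
Consequently,
$$\psi\cdot\psi'=\tau^2\big[\langle z,z'\rangle_m+\langle g,g'\rangle_m(\gamma^2\langle z,z'\rangle_m+\varepsilon t)\big]\approx K(x_0,x'_0).$$
Finally, $\rho$ is $1$-Lipschitz in $t$, so $K$ is $\frac12$-Hölder in $t$ with constant $C/\varepsilon$. This extends the estimate from the net to all inputs. ∎

### A.4 Proof of Lemma 3.1

Write $K=F(t)$. The functions $\kappa_0(\rho)=\frac12+\frac1\pi\arcsin\rho$ and $\kappa_1(\rho)=\frac1\pi+\int_0^\rho\kappa_0$ have nonnegative Taylor coefficients. Iterating the first equation of (4) from $\rho=0$ produces power series in $t$ whose coefficients are nonnegative and increase with the iteration. By monotone convergence, $\rho$ has nonnegative coefficients. Expanding the denominator in (4) geometrically shows the same for $F$.

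**Proof of (5).** Put $\rho=\cos\vartheta$ with $\vartheta\in[0,\pi/2]$, and let $X=\vartheta/\varepsilon$. The equation for $\rho$ becomes
$$\frac{r^2}4=1-\cos\vartheta+\frac{1-\varepsilon}{\pi\varepsilon}(\sin\vartheta-\vartheta\cos\vartheta)\asymp\vartheta^2+\frac{\vartheta^3}\varepsilon.$$
Hence $X\asymp\min\{r/\varepsilon,(r/\varepsilon)^{2/3}\}$. Let $Y=(1-\varepsilon)X/\pi$, so that $1+Y\asymp1+X$. Then
$$(1+\varepsilon)K=\varepsilon\kappa_1+\frac{\rho\kappa_0}{1+Y},\qquad(1+\varepsilon)(1-K)=\varepsilon(1-\kappa_1)+\frac{1-\rho\kappa_0+Y}{1+Y}.$$

Since $\varepsilon(1+X)\le3$, we have $K\le C/(1+X)$. For the reverse bound, use $\rho\kappa_0\ge1/3$ when $\vartheta\le\pi/3$, and $\varepsilon\kappa_1\ge\varepsilon/\pi\ge1/(3X)$ otherwise. Next, $\vartheta/\pi\le1-\rho\kappa_0\le C\vartheta$ and $0\le1-\kappa_1\le\vartheta$. These give $1-K\asymp\min\{1,X\}$, which proves (5).

**The coefficients.** For $J\ge1$, (5) implies
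$$\sum_{j\le J}\alpha_j\le2F\Big(1-\frac1{2J}\Big)\le C(\varepsilon^2J)^{1/3}\tag{14}$$
and
$$S(J):=\sum_j\alpha_j\min\{1,j/J\}\asymp1-F(1-1/J)\asymp\min\{1,(\varepsilon^2J)^{-1/2}\}.$$
We claim that for a large absolute constant $Q$ and all $J\ge Q$,
$$\sum_{J/Q\le j\le QJ}\alpha_j\ge c\min\{(\varepsilon^2J)^{1/3},(\varepsilon^2J)^{-1/2}\}.\tag{15}$$

If $J\le\varepsilon^{-2}$, then $\sum_j\alpha_je^{-j/J}\ge F(1-1/J)\ge c(\varepsilon^2J)^{1/3}$. By (14), applied on dyadic ranges, the indices outside $[J/Q,QJ]$ contribute at most $C(Q^{-1/3}+e^{-Q/2})(\varepsilon^2J)^{1/3}$.

If $J\ge\varepsilon^{-2}$, then $S(J)\ge c(\varepsilon^2J)^{-1/2}$. The outside indices contribute at most $S(J/Q)/Q+S(QJ)\le CQ^{-1/2}(\varepsilon^2J)^{-1/2}$. Taking $Q$ large proves (15) in both cases.

**Proof of (6).** Each kernel $t^j$ is positive semidefinite. By the Funk–Hecke formula, its eigenvalue in degree $k$ is $\mathbb E[t^jP_k(2t-1)]$. Here $t\sim\operatorname{Beta}(d/2,d/2)$, and $P_k$ is the Gegenbauer polynomial with $|P_k|\le P_k(1)=1$ on $[-1,1]$.

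Markov's polynomial inequality gives $P_k(2t-1)\ge1-2k^2(1-t)$. For $j\ge2d\bar k^2$, the eigenvalue is therefore at least
$$\mathbb E[t^j]\Big(1-\frac{dk^2}{d+j}\Big)\ge\tfrac12\mathbb E[t^j]\ge cj^{-d/2}.$$
Apply (15) with $J=2dQ\bar k^2$. ∎

### A.5 Proof of Lemma 3.2

Fix a smooth $\varphi:[0,\infty)\to[0,1]$ that equals one on $[0,1/8]$ and vanishes on $[1/4,\infty)$. For $0<r\le1$, let $\varphi_r(x,x')=\varphi(\|x-x'\|^2/r^2)$ and
$$\Phi_r(x,x')=\frac{\langle\varphi_r(x,\cdot),\varphi_r(x',\cdot)\rangle}{\|\varphi_r(x,\cdot)\|^2},$$
using the uniform measure. This kernel is positive semidefinite and has unit diagonal. It vanishes when $\|x-x'\|\ge r$, and it is $C/r$-Lipschitz.

The denominator is of order $r^d$. The $j$-th power of the spherical Laplacian, applied to $\varphi_r(x,\cdot)$, has $L^1$ norm at most $C_jr^{d-2j}$. Integration by parts therefore bounds the eigenvalue of $\Phi_r$ in degree $k$ by $Cr^d(1+r\bar k)^{-d-2}$.

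It follows that $\sum_{l\ge0}2^{-l}\Phi_{2^{-l}\varepsilon}$ has eigenvalues at most $C\varepsilon^{-1}\min\{\varepsilon,1/\bar k\}^{d+1}$. By (6), these are at most $C\mu_k$. Hence, as positive semidefinite kernels,
$$K\succeq c\sum_{l\ge0}2^{-l}\Phi_{2^{-l}\varepsilon}.\tag{16}$$

In the Gram matrix of $\Phi_r$, each index with $r_i\ge r$ forms its own diagonal block. That matrix thus dominates $\operatorname{diag}(1\{r_i\ge r\})$. Summing in (16) gives $\mathbf K\succeq c\operatorname{diag}(1/w_i)$.

For the second bound, let $x_j$ be the nearest neighbor of $x_i$. By (5),
$$\frac1{(\mathbf K^{-1})_{ii}}=\min_{v:\,v_i=1}v^T\mathbf Kv\le\min\{1,2-2K(x_i,x_j)\}\le\frac C{w_i}.\qquad∎$$

### A.6 Proof of Theorem 3.1

Let $r(s)=\hat y(s)-y$. By the Gaussian bound on $f_0$, with probability at least $1-\delta/2$ the vector $(f_0(x_i)-y_i)_i$ has norm at most $R_0=C\sqrt{n\log(2n/\delta)}$. Apply Lemma 2.2 with failure probability $\delta/2$ and accuracy
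$$\xi'=\frac{\xi\lambda_0^2}{24n^{3/2}R_0}.$$
The width condition permits this, and also ensures $6\sqrt nR_0/\lambda_0\le\zeta\sqrt m$.

On $\mathcal B(\zeta)$ we have $\|\psi\|\le\sqrt2$ and $\|\nabla f_\theta\|\le3$. So step $s$ has length at most $3\eta\sqrt n\|r(s)\|$. If both of its endpoints lie in $\mathcal B(\zeta)$, Lemma 2.2 gives, for every $x$,
$$\Big|f_{\theta(s+1)}(x)-f_{\theta(s)}(x)+\eta\sum_iK(x,x_i)r_i(s)\Big|\le6\eta\xi'\sqrt n\|r(s)\|.\tag{17}$$
Since $\lambda_0I\preceq\mathbf K\preceq nI$ and $6\xi'n\le\lambda_0/2$, it follows that $\|r(s+1)\|\le(1-\eta\lambda_0/2)\|r(s)\|$.

If this decay holds up to time $s$, the path up to time $s+1$ has length at most $6\sqrt nR_0/\lambda_0$. By induction the iterates never leave $\mathcal B(\zeta)$. This proves (i), (ii) and convergence of the parameters. Lemma 2.2(ii) shows that the predictors converge uniformly to $\hat f$.

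Let $S=\eta\sum_sr(s)$, and note that $\eta\sum_s\|r(s)\|\le2R_0/\lambda_0$. Summing (17) gives
$$\Big|\hat f(x)-f_0(x)+\sum_iK(x,x_i)S_i\Big|\le12\xi'\sqrt nR_0/\lambda_0.$$
At the training inputs this yields $\|S-\mathbf K^{-1}r(0)\|\le12\xi'nR_0/\lambda_0^2$. Substituting back, $|\hat f-\tilde f|\le24\xi'n^{3/2}R_0/\lambda_0^2=\xi$. ∎

### A.7 Proof of Lemma 4.1

Put $V=1/(nb^d)=(\varepsilon/b)^{2/3}$. Then $\varepsilon\le V\le1$ and $n\varepsilon^d=V^{3d/2-1}\le V$.

**Step 1: leave-one-out errors.** Add an independent test input, giving $N=n+1$ exchangeable points. In this proof $\mathbf K$ and $w_i$ refer to all $N$ points. Let $M=\mathbf K^{-1}$ and $\|v\|_M^2=v^TMv$.

By block inversion, the error at $x_i$ made by interpolating the other entries of $v$ is $(Mv)_i/M_{ii}$. Lemma 3.2 and $w_i\ge1$ give
$$\sum_i\Big(\frac{(Mv)_i}{M_{ii}}\Big)^2\le C\sum_i\frac{(Mv)_i^2}{w_i}\le C\|v\|_M^2\le C\sum_iw_iv_i^2.\tag{18}$$

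Let $\omega_{il}=\varepsilon/\|x_i-x_l\|$ if $\|x_i-x_l\|<\varepsilon$, and $\omega_{il}=0$ otherwise. Since $d\ge2$,
$$w_i\le1+\sum_{l\ne i}\omega_{il},\qquad\mathbb E[\omega_{il}\mid x_i]\le C\varepsilon^d,\qquad\mathbb E[w_i\mid x_i]\le C.\tag{19}$$
By exchangeability, every fixed $f\in L^2(P)$ therefore satisfies
$$\mathbb E\|f-\mathcal If\|^2\le C\|f\|^2.\tag{20}$$
Conditioning on the initialization, the term $f_0-\mathcal If_0$ in (7) contributes at most $C\varepsilon\le CV$.

**Step 2: splitting the kernel.** Let $K^-=\sum_{j\le b^{-2}}\alpha_jt^j$ and $K^+=K-K^-$. Both are positive semidefinite with values in $[0,1]$. By (5),
$$K^+\le t^{1/(2b^2)}F(\sqrt t)\le Ce^{-r^2/(8b^2)}(\varepsilon/r)^{2/3}.$$
Together with (14) and $d>4/3$, this gives
$$K^-(x,x)\le CV,\qquad\int K^+(x,x')^2\,dP(x')\le C\varepsilon^{4/3}b^{d-4/3}=CV/n.\tag{21}$$

We use two standard facts about the reproducing kernel Hilbert space $\mathcal H$ of $K$. If $v_i=f(x_i)$ with $f\in\mathcal H$, then $\|v\|_M\le\|f\|_{\mathcal H}$. If $0\preceq K'\preceq K$, then $\|K'(\cdot,x)\|_{\mathcal H}^2\le K'(x,x)$.

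**Step 3: variance.** Given the inputs, the noises $y_i-f^*(x_i)$ are independent and centered, with variance at most one. Their contribution to the risk is thus at most
$$\frac1N\,\mathbb E\sum_j\sum_{i\ne j}\frac{M_{ij}^2}{M_{ii}^2}.$$
Fix $j$ and let $v=(\mathbf K-I)e_j$, where $e_j$ is the $j$-th basis vector. Since $Mv=e_j-Me_j$, (18) bounds the inner sum by $C\|v\|_M^2$. Decompose
$$v_i=K^-(x_i,x_j)+1\{i\ne j\}K^+(x_i,x_j)-1\{i=j\}K^-(x_j,x_j).$$
Bound the first part in $\mathcal H$ and the other two by (18). By (19) and (21),
$$\mathbb E\|v\|_M^2\le CV+C\sum_{i\ne j}\mathbb E\big[w_iK^+(x_i,x_j)^2\big]+CV^2\le CV+Cn\Big(\frac Vn+\varepsilon^d\Big)\le CV.$$
Here the term $\varepsilon^d$ accounts for $\omega_{ij}$. The other $\omega_{il}$ are independent of $x_j$ given $x_i$.

**Step 4: bias.** Let $f_1=\sum_{\bar k\le1/b}f_k^*$. By (20), the remainder $f^*-f_1$ contributes at most $C\sum_{\bar k>1/b}\|f_k^*\|^2$.

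Let $p$ be the density of $P$, and define
$$a=\frac1{Np}\sum_{\bar k\le1/b}\frac{f_k^*}{\mu_k},\qquad\text{so that}\qquad f_1=N\int K(\cdot,x')a(x')\,dP(x').$$
For these degrees, (6) gives $n\mu_k\ge c(b\bar k)^{-(d-2/3)}$. Hence
$$\|a\|^2\le C\sum_{\bar k\le1/b}(b\bar k)^{2d-4/3}\|f_k^*\|^2.$$
It remains to prove $\mathbb E\|f_1-\mathcal If_1\|^2\le C\|a\|^2$.

Let $\mathbf a$ have entries $a_j=a(x_j)$. The vector of values of $f_1$ is $\mathbf K\mathbf a$ plus the values of $E^-+E^+$, where
$$E^\pm=N\int K^\pm(\cdot,x')a(x')\,dP(x')-\sum_jK^\pm(\cdot,x_j)a_j.$$
The leave-one-out errors of $\mathbf K\mathbf a$ are $a_i/M_{ii}$, and $M_{ii}\ge1$. So this part contributes at most $\|a\|^2$.

The function $E^-$ is a sum of $N$ independent centered elements of $\mathcal H$. By (21), $\mathbb E\|E^-\|_{\mathcal H}^2\le CNV\|a\|^2$. By (18), it contributes at most $C\|a\|^2$.

For $E^+$, let $m_i=\int K^+(x_i,x')a(x')\,dP(x')$, so $|m_i|\le\|a\|$. Then
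$$E^+(x_i)=m_i-K^+(x_i,x_i)a_i-\sum_{j\ne i}U_{ij},\qquad U_{ij}=K^+(x_i,x_j)a_j-m_i.$$
Given $x_i$, the $U_{ij}$ are independent and centered. By (21), $\mathbb E(\sum_{j\ne i}U_{ij})^2\le CV\|a\|^2$. For each $l\ne i$, separate the term $j=l$ and use $U_{il}^2\le2a_l^2+2\|a\|^2$. The remaining terms are independent of $\omega_{il}$ given $x_i$, so
$$\mathbb E\Big[\omega_{il}\Big(\sum_{j\ne i}U_{ij}\Big)^2\Big]\le C\varepsilon^d\|a\|^2.$$
Summing over $l$ and using (19) gives $\mathbb E[w_iE^+(x_i)^2]\le C\|a\|^2$. A last application of (18) proves (8). ∎

### A.8 Proof of Lemma 4.2

**Part (i).** Add a test input $x_0$, and define $M$ on all $n+1$ points. Let $r$ be the largest number of the form $2^{-l}\varepsilon$, $l\ge0$, that is at most $c_2n^{-1/d}$. Choose $c_2$ so that every ball of radius $2r$ has $P$-mass at most $1/(2n)$. By hypothesis, $nr^d$ is bounded below.

Fix a small constant $s>0$. With probability bounded below, exactly one training input $x_j$ lies within $2r$ of $x_0$, and it lies within $sr$. On this event, let $x'$ be the geodesic midpoint of $x_0$ and $x_j$. The function $\Phi_r(\cdot,x')$ takes a common value of at least $1/2$ at these two points and vanishes at all the others. By (16), its squared $\mathcal H$-norm is at most $C\varepsilon/r$. Thus $\|e_0+e_j\|_M^2\le C\varepsilon/r$.

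Lemma 3.2 gives $M_{00}\ge c\varepsilon/(sr)$. By Cauchy–Schwarz, for $s$ small enough,
$$\Big|1+\frac{M_{0j}}{M_{00}}\Big|\le\frac{\|e_0+e_j\|_M}{\sqrt{M_{00}}}\le C\sqrt s\le\frac12.$$
So the coefficient $-M_{0j}/M_{00}$ of $y_j$ in $\tilde f(x_0)$ is at least $1/2$.

Suppose $\operatorname{Var}(y\mid x)\ge\varsigma^2$, and resample $y_j$ given $x_j$. As $|y|\le1$, the two labels differ by at least $\varsigma$ with probability at least $\varsigma^2/4$. In that case one of the two predictions is at least $\varsigma/4$ away from $f^*(x_0)$. Hence the random variable
$$U=P\{x:|\tilde f(x)-f^*(x)|\ge\varsigma/4\}\in[0,1]$$
has expectation bounded below. It cannot tend to zero in probability, and $\mathcal R(\tilde f)\ge\varsigma^2U/16$.

**Part (ii).** Here $\varepsilon\to0$ and $n\varepsilon^d\to0$. Let $M$ be the inverse Gram matrix of the training inputs. Let $Y$ be a spherical harmonic of degree $k$ with $\|Y\|=1$, and take $f^*=sY$ with $s=1/\|Y\|_\infty$. Writing boldface for values at the training inputs, (7) gives
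$$\langle\tilde f,Y\rangle=\langle f_0,Y\rangle+\mu_k\,\mathbf Y^TM(s\mathbf Y-\mathbf f_0).$$
By (18) and (19), $\mathbb E\|\mathbf f\|_M^2\le Cn\|f\|^2$ for every fixed $f$. Cauchy–Schwarz then yields
$$\mathbb E|\langle\tilde f,Y\rangle|\le C\sqrt\varepsilon+Cn\mu_k(s+\sqrt\varepsilon).$$

Let $N_k$ be the dimension of the space of harmonics of degree $k$. By Parseval's identity and (5), $N_k\mu_k^2\le\iint K^2\le C\varepsilon^{4/3}$. Since $N_k\to\infty$ and $n\varepsilon^{2/3}$ is bounded, we can fix $k$ so that $Cn\mu_k\le1/4$ along the whole sequence.

Markov's inequality now gives $|\langle\tilde f,Y\rangle|\le s/2$ with probability at least $1/2-o(1)$. On that event, $\mathcal R(\tilde f)\ge s^2/4$. ∎
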